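# Logical alphabets larger than the physical alphabet: the denoising capacity of noisy gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In von Neumann's approach to reliable computation, a logical character is a stable fixed-point of a noisy denoising gate. We ask how many logical characters a physical alphabet of size $q$ can support. Fix a fan-in $k\ge2$ and $q$-ary symmetric noise of strength $0<\varepsilon<1-1/k$, and require logical characters to be separated in total variation by a sufficiently small constant. First, we show that the largest number of such stable fixed-points of one gate is $\exp(q^{2/3+o(1)})$ as $q\to\infty$. Second, if the gate may change between layers and stability is not required, the largest number of distributions that can be kept separated at arbitrary depth is $\exp(q^{3/4+o(1)})$. In both cases, the upper and lower bounds on the number of stored bits agree up to a power of $\log q$.

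## I. Introduction

Von Neumann showed that noisy gates can compute reliably if computation alternates with denoising [1]. For Boolean formulas, the exact noise thresholds were later found for odd fan-in and for fan-in two [2–5]. Tan, Ho and Chuang carried the method to physical alphabets of size $q>2$ [6], and limits on circuits of noisy $q$-ary gates have since been studied in [7].

The construction in [6] has two steps. One first finds a denoising operation with $\ell$ stable fixed-points in the probability simplex, which serve as the logical characters. One then finds gates that compute on them. That work treats $\ell=q$ using plurality gates, and $\ell<q$ using a spare character as an error flag.

A logical character is a distribution, however, so nothing forces $\ell\le q$. This raises a question about the first step: **how large can the logical alphabet be, at fixed fan-in and fixed noise?** We require logical characters to be at total variation distance at least $\delta$, so that any two can be told apart from $O(\delta^{-2})$ independent copies of a wire.

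The closest counting results we know come from population genetics. Altenberg used Bézout's theorem to bound the number of isolated equilibria of a two-parent system on $q$ types by $2^q-1$, and showed that this is attained [8]. Selection models can also have exponentially many stable equilibria [9]. These results impose no fixed level of noise. For our problem, Bézout's theorem gives $\ell\le k^{q-1}$. We know of no earlier subexponential upper bound, and of no superpolynomial construction at fixed fan-in and noise.

| Denoising scheme | Lower bound on $\log\ell$ | Upper bound on $\log\ell$ | Reference |
|---|---|---|---|
| One gate, stable fixed-points | $\Omega(q^{2/3}/\log^{4/3}q)$ | $O(q^{2/3}\log^3q)$ | Theorems 1, 2 |
| One gate per layer, stability not required | $\Omega(q^{3/4}/\log^{1/2}q)$ | $O(q^{3/4}\log^4q)$ | Theorems 1, 3 |

*Table I. Results for fixed $k\ge2$, fixed $0<\varepsilon<1-1/k$ and sufficiently small fixed $\delta>0$, as $q\to\infty$.*

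Our results, summarized in Table I, are as follows.

- We prove upper bounds for all gates, with explicit dependence on $\varepsilon$ and $\delta$ (Theorem 1).
- We attain the exponent $2/3$ with one deterministic gate built from a Hadamard matrix (Theorem 2).
- We attain the exponent $3/4$ with layers that refresh different parts of the alphabet in turn (Theorem 3).

A heuristic explains the exponents. If $N$ characters each have mass about $1/N$, noise dilutes each at relative rate $N/q$. A character meets a copy of itself at rate $1/N$, so direct comparison protects about $\sqrt q$ characters. Interactions of pseudorandom sign with all other characters have strength $1/\sqrt N$, which balances the noise at $N=q^{2/3}$. Alternatively, refreshing $\sqrt q$ characters at a time takes about $N/\sqrt q$ layers per sweep, which equals the lifetime $q/N$ at $N=q^{3/4}$.

Section II fixes the model and Section III proves the upper bounds. Sections IV and V give the constructions, and Section VI lists remaining questions.

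## II. Definitions and Framework

Let $\Delta_q$ be the simplex of distributions on an alphabet $[q]$ of size $q$. A gate is a function $g:[q]^k\to[q]$. Under *$q$-ary symmetric noise* of strength $0<\varepsilon<(q-1)/q$, its output is replaced, with probability $\varepsilon$, by a uniformly random different character. Put
$$a=\frac{\varepsilon}{q-1},\qquad \lambda=1-qa .$$
On independent inputs with distribution $p$, the noisy output has distribution
$$\mathcal M_g(p)(z)=a+\lambda\sum_{x\in g^{-1}(z)}p(x_1)\cdots p(x_k).\tag{1}$$
A fixed-point of $\mathcal M_g$ is *stable* if the Jacobian along the simplex has spectral radius less than one. A set of distributions is *$\delta$-separated* if its pairwise total variation distances are at least $\delta\in(0,1]$.

**Definition 1 (Logical alphabet sizes).** Given $q,k,\varepsilon,\delta$:

1. $\ell_{\rm fix}$ is the largest size of a $\delta$-separated set of stable fixed-points of a single map $\mathcal M_g$.
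2. $\ell_{\rm lay}$ is the largest $\ell$ such that, for every $n$, there are gates $g_1,\dots,g_n$ for which $\mathcal M_{g_n}\circ\dots\circ\mathcal M_{g_1}(\Delta_q)$ contains a $\delta$-separated set of size $\ell$.

Clearly $\ell_{\rm fix}\le\ell_{\rm lay}$. The map $\mathcal M_g$ is $k\lambda$-Lipschitz in total variation, and $\lambda<1-\varepsilon$. Both quantities therefore equal one when $\varepsilon\ge1-1/k$, so the range of noise in Table I cannot be enlarged.

Logarithms are natural unless a base is shown. Symbols introduced within each of Sections III–V are local to that Section.

## III. Upper bounds on the logical alphabet

This Section proves the following theorem. The constants $c,C>0$ depend only on $k$.

**Theorem 1.** *For all $q\ge2$, $0<\varepsilon<(q-1)/q$ and $0<\delta\le1$, every $\delta$-separated set $\mathcal F$ of fixed-points of one gate, stable or not, satisfies*
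$$\log|\mathcal F|\le C\,(q/\varepsilon)^{2/3}\log^3\frac{q}{\varepsilon\delta}.$$
*Moreover,*
$$\log\ell_{\rm lay}\le C\,(q/\varepsilon)^{3/4}\log^4\frac{q}{\varepsilon\delta}.$$

Define the *spread* of a family of distributions as the maximum of $\log(p(z)/p'(z))$ over characters $z$ and members $p,p'$. We repeatedly pass to a large subfamily of smaller spread, until only one member can remain.

Write $D$ for relative entropy and $d_H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use four elementary facts.

- **(H1)** $d_H(P,Q)^2\le D(P\|Q)$.
- **(H2)** If $0<\eta\le1$ and $S=\{|\log(P/Q)|>\eta\}$, then $P(S)\le16\,d_H(P,Q)^2/\eta^2$. Indeed, $|1-\sqrt{Q/P}|\ge\eta/4$ on $S$.
- **(H3)** $\sqrt{P(S)}\le\sqrt{Q(S)}+d_H(P,Q)$ for every set $S$.
- **(H4)** If two laws on strings of length $j$ have next-character distributions within $d_H$-distance $\beta$ after every prefix, then their squared distance is at most $j\beta^2$. This follows by evaluating $\sum\sqrt{PQ}=1-d_H^2/2$ one coordinate at a time.

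### A. A prior that resists conditioning

We first choose a prior whose mean moves little under conditioning. It plays the role of the pinning lemmas of [10, 11].

**Lemma 2.** *Let $\mathcal F$ be a finite set of sequences $p=(p_0,\dots,p_n)$ of positive distributions, with $D(p_t\|p'_t)\le\Delta$ for all $p,p'\in\mathcal F$ and all $t$. For every $m>0$ there are a prior $\pi$ on $\mathcal F$ and distributions $\bar p_t$ such that $\max\pi\le e^{m(n+1)\Delta}/|\mathcal F|$ and, for every prior $\nu$,*
$$\sum_t D(\mathbb E_\nu p_t\,\|\,\bar p_t)\le D(\nu\|\pi)/m .$$

*Proof.* Choose $\bar p$ to maximize
$$Z(\bar p)=\sum_{p\in\mathcal F}\exp\Big(-m\sum_tD(p_t\|\bar p_t)\Big),$$
and let $\pi$ be proportional to the summands. Evaluating $Z$ at a member of $\mathcal F$ shows that its maximum is at least $|\mathcal F|e^{-m(n+1)\Delta}$. This bounds $\max\pi$.

Put $P_t=\mathbb E_\nu p_t$ and $f(p)=m\sum_{t,z}p_t(z)\log(P_t(z)/\bar p_t(z))$. Then $\mathbb E_\pi e^f=Z(P)/Z(\bar p)\le1$. The variational inequality $\mathbb E_\nu f\le D(\nu\|\pi)+\log\mathbb E_\pi e^f$ gives the claim. ∎

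### B. One layer of gates

Consider a finite family of positive distributions with spread at most $s>0$, and set
$$\theta=1-e^{-s},\qquad s_0=s-3\theta/8\ \ge\ 5\theta/8 .$$
Given two priors $\nu^\pm$ on the family, define for $j\le k$
$$P(x_1,\dots,x_j)=\mathbb E_{\nu^+}\prod_{i\le j} p(x_i),\qquad Q(x_1,\dots,x_j)=\mathbb E_{\nu^-}\prod_{i\le j}p(x_i).$$
These laws are exchangeable. Write $P(\cdot\mid y)$ for the law of one further sample given a string $y$.

**Lemma 3.** *Suppose that all $P(\cdot\mid y)$ and $Q(\cdot\mid y)$, for strings $y$ of length less than $k$, lie within $d_H$-distance $\theta h$ of a common distribution. Let $\theta b$ be the distance between the one-sample laws $P(\cdot)$ and $Q(\cdot)$. Let $\rho\ge e^{s_0}$ satisfy $P(z)\le\rho Q(z)$ for every character $z$. Then, for every gate $g$, the distributions $P'=\mathbb E_{\nu^+}\mathcal M_g(p)$ and $Q'=\mathbb E_{\nu^-}\mathcal M_g(p)$ satisfy*
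$$P'(z)-\rho Q'(z)\le\theta\Big(-\tfrac58a+Ch^4+Cbh\sqrt{P'(z)}\Big).\tag{2}$$

*Proof.* By (1),
$$P'(z)-\rho Q'(z)=-a(\rho-1)+\lambda\sum_{x\in g^{-1}(z)}\big(P(x)-\rho Q(x)\big),\tag{3}$$
and $\rho-1\ge5\theta/8$. Put $\eta=\theta/(24k)$, and let $S(y)$ be the set of characters on which $|\log(P(\cdot\mid y)/Q(\cdot\mid y))|>\eta$. By (H2) and (H3), for all strings $y,y'$ of length less than $k$,
$$P(S(y)\mid y')\le Ch^2,\qquad P(S(\varnothing))\le Cb^2 .\tag{4}$$

For an input $x\in[q]^k$, call a set $J$ of positions *marked* if $|\log(P(x_J)/Q(x_J))|>|J|\eta$. The empty set is unmarked. If $J$ is a minimal marked set, then $x_i\in S(x_{J\setminus i})$ for every $i\in J$. We divide the inputs into four classes.

*No marked set.* Here $P(x)\le e^{k\eta}Q(x)\le\rho Q(x)$, so the contribution to (3) is nonpositive.

*At least two minimal marked sets.* Fix two of them, $J_1$ and $J_2$, and choose $i_1\in J_1$ and $i_2\in J_2\setminus J_1$. The coordinates other than $i_2$ determine whether $x_{i_1}\in S(x_{J_1\setminus i_1})$. Given these coordinates, the event $x_{i_2}\in S(x_{J_2\setminus i_2})$ has probability at most $Ch^2$ by (4). Applying (4) again and summing over $J_1,J_2$, the class has $P$-probability at most $Ch^4$. Since $P(x)-\rho Q(x)\le(1-e^{-ks})P(x)\le k\theta P(x)$, it contributes at most $C\theta h^4$.

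*A unique minimal marked set $J$, with $|J|\ge2$.* Choose distinct $i,i'\in J$ and define the following functions of the family member $p$:
$$u=\frac{p(x_i)}{\min_{p'}p'(x_i)},\qquad v=\frac{p(x_{i'})}{\min_{p'}p'(x_{i'})},\qquad w=\prod_{j\ne i,i'}p(x_j).$$
Since $u,v\in[1,e^s]$,
$$u+v-1\ \le\ uv\ \le\ \frac{e^s}{1+\theta}\,(u+v-1).\tag{5}$$
The first inequality is McCormick's bound for a product [12]. The second holds because $uv/(u+v-1)$ is nondecreasing in each variable.

Every set omitting $i$ or $i'$ is unmarked. So the means of each of $w$, $wu$ and $wv$ under $\nu^+$ and $\nu^-$ agree within a factor $e^{k\eta}$. Using $u+v+1\le3(u+v-1)$, we get
$$\mathbb E_{\nu^+}[w(u+v-1)]\le\big(1+3(e^{k\eta}-1)\big)\,\mathbb E_{\nu^-}[w(u+v-1)]\le e^{3k\eta}\,\mathbb E_{\nu^-}[wuv].$$
By (5), $\log(P(x)/Q(x))\le s-\log(1+\theta)+\theta/8\le s_0$. The contribution is again nonpositive.

*A unique minimal marked set $\{i\}$.* Now $x_i\in S(\varnothing)$. Since $P(x_i)\le\rho Q(x_i)$ and $1-t\le2(1-\sqrt t)$,
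$$P(x)-\rho Q(x)\le P(x)f_i(x),\qquad f_i(x)=2\left|1-\sqrt{\frac{Q(x_{-i}\mid x_i)}{P(x_{-i}\mid x_i)}}\right| .$$
By (H4) and (4), $\sum_{x:\,x_i\in S(\varnothing)}P(x)f_i(x)^2\le C\theta^2b^2h^2$. Also $\lambda P(g^{-1}(z))\le P'(z)$. By Cauchy–Schwarz and a sum over $i$, this class contributes at most $C\theta bh\sqrt{P'(z)}$. ∎

### C. Shrinking the spread

A *trajectory* of a gate sequence is a sequence $(p_0,\dots,p_n)$ with $p_t=\mathcal M_{g_t}(p_{t-1})$ and all entries at least $a$.

**Lemma 4.** *Let $0<s\le\log(1/a)$ and $\theta=1-e^{-s}$.*

1. *A finite family of fixed-points of one gate with spread at most $s$ has a subfamily with spread at most $s-\theta/4$ and relative size at least $\exp(-Ca^{-2/3}\log^2(1/a))$.*
2. *There is an integer $L\le Ca^{-1/4}$, depending only on $a$ and $k$, with the following property for all $n\ge L$. A finite family of trajectories of one gate sequence, with spread at most $s$ at every time, has a subfamily with spread at most $s-\theta/4$ at all times $t\ge L$ and relative size at least $\exp(-C(n+1)a^{-1/2}\log^2((n+1)/a))$.*

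*Proof.* In case 1, take $n=0$ and $h=ca^{1/3}$. In case 2, take $h=ca^{1/4}$. Here $c$ is a sufficiently small constant. Put
$$\xi=\frac1{4q(n+1)},\qquad m=\frac{\log(1/(\xi a^k))}{\theta^2h^2},\qquad \Lambda=\log\frac{n+1}a .$$
Any two members satisfy $D(p_t\|p'_t)\le s\|p_t-p'_t\|_1\le2\theta s\le2\theta^2(1+s)$. Lemma 2 therefore gives a prior on the family $\mathcal F$ with
$$\max\pi\le\exp\big(C(n+1)\Lambda^2/h^2\big)/|\mathcal F| .\tag{6}$$

Let $\nu^\pm$ be $\pi$ conditioned on any two events of probability at least $\xi$. Let $P_t,Q_t$ be the corresponding means of $p_t$, and put $\theta b_t=d_H(P_t,Q_t)$. Conditioning further on fewer than $k$ samples from $p_t$ leaves a prior with density at most $1/(\xi a^k)$ relative to $\pi$. By Lemma 2 and (H1), the closeness hypothesis of Lemma 3 holds at every time, and
$$\sum_tb_t^2\le4h^2 .\tag{7}$$

Define $\sigma_t=\max\{s_0,\max_z\log(P_t(z)/Q_t(z))\}\in[s_0,s]$. Suppose that $\sigma_t>s_0$, and let $z$ attain the maximum. Then $P_t(z)\le Cb_t^2$ by (H2). Apply (2) with $\rho=e^{\sigma_{t-1}}$, absorb $Ch^4$ into $a/8$, and divide by $P_t(z)$. The arithmetic–geometric mean inequality gives
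$$1-e^{\sigma_{t-1}-\sigma_t}\le\theta\left(\frac{Cb_{t-1}h}{\sqrt{P_t(z)}}-\frac a{2P_t(z)}\right)\le\theta\left(\frac{C_1b_{t-1}^2h^2}{a}-\frac a{C_1b_t^2}\right),\tag{8}$$
where $C_1$ does not depend on $c$.

In case 1, inputs and outputs have the same distributions, so (8) holds with the time indices deleted and left side zero. Since $b\le2h$, it would give $h^6\ge a^2/(16C_1^2)$, which is false for small $c$. Hence $\sigma=s_0\le s-\theta/4$.

In case 2, put $u_t=C_1b_{t-1}^2h^2/a$ and $d_t=\min\{1,a/(C_1b_t^2)\}$. By (7), $\sum_tu_t\le1/16$ for small $c$. Whenever $\sigma_t>s_0$, inequality (8) yields
$$\sigma_t-\sigma_{t-1}\le-\log\big(1+\theta(d_t-u_t)\big)\le\theta(2u_t-d_t/2).$$
At least half of the times $1,\dots,L$ have $b_t^2\le8h^2/L$. Thus $\sum_{t=1}^Ld_t\ge2$ for a suitable $L\le Ca^{-1/4}$. If $\sigma_t>s_0$ held at all these times, $\sigma$ would fall by at least $7\theta/8>s-s_0$, which is impossible. So $\sigma$ equals $s_0$ at some time up to $L$. Summing from its last visit to $s_0$ gives $\sigma_t\le s_0+\theta/8=s-\theta/4$ for every $t\ge L$.

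Finally, fix a character $z$ and, in case 2, a time $t\ge L$. Let $v^+$ be the largest number with $\pi(p_t(z)\ge v^+)\ge\xi$, and $v^-$ the smallest number with $\pi(p_t(z)\le v^-)\ge\xi$. Using these two events above gives
$$v^+/v^-\le P_t(z)/Q_t(z)\le e^{s-\theta/4}.$$
For every such $z$ and $t$, delete the members with $p_t(z)\notin[v^-,v^+]$. This removes $\pi$-mass at most $2q(n+1)\xi=1/2$. By (6), the remaining subfamily has the stated size. ∎

### D. Proving Theorem 1

*Proof.* Distributions with entries at least $a$ have spread at most $\log(1/a)$. Each application of Lemma 4 reduces the bound $s$ on the spread by $\theta/4\ge\min\{s,1\}/8$. After $K\le C\log(1/(a\delta))$ applications, it is less than $\delta$. Total variation distance is at most the spread, so only one member of a $\delta$-separated family can remain. Multiplying the $K$ losses in case 1 proves the first bound.

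For the second, take a sequence of $KL+1$ gates whose image contains $\ell_{\rm lay}$ separated distributions. Choose a preimage of each, and record the distributions after every layer. These are trajectories with $n=KL$. Apply case 2 a total of $K$ times, dropping the first $L$ times after each application. This gives
$$\log\ell_{\rm lay}\le CK(KL+1)\,a^{-1/2}\log^2\frac{KL+1}a\le Ca^{-3/4}\log^4\frac1{a\delta}.\qquad∎$$

## IV. A single gate with many stable fixed-points

We now show that the exponent $2/3$ is attained.

**Theorem 2.** *For every $k\ge2$ and $0<\varepsilon<1-1/k$ there are $c,\delta>0$ such that, for all sufficiently large $q$,*
$$\log\ell_{\rm fix}\ge c\,q^{2/3}/\log^{4/3}q .$$

Each bit is stored in two competing populations of characters. Their direct encounters are too rare to overcome the noise, so we route the competition through a Hadamard transform and back. Storage through dense signed interactions is familiar from Hopfield networks [13], and the bistable element is Lotka–Volterra competition [14] with a constant inflow.

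By ignoring inputs, we may assume that $k$ is the least integer with $k(1-\varepsilon)>1$. Then $k(1-\varepsilon)<2$. Constants in this Section depend only on $\varepsilon$, and $q$ is large.

### A. Simulating a population model

**Lemma 5.** *There are constants $T_0,c_0>0$ and, for each large $q$, polynomials $G,\kappa$ of degree less than $k$ with bounded coefficients, such that*
$$G(T_0)=1,\qquad -\tfrac32\le T_0G'(T_0)\le-c_0,\qquad \kappa(T_0)\ge c_0,\qquad T_0\le\lambda-c_0,$$
*and the following holds.*

*Take a set of at most $q/13$ types and a matrix $W$ on it with entries in $\{0,\pm\frac13,\pm1\}$. Take numbers $|\mu_x|\le c_0$ and $b_x\ge6a$ with $\sum_xb_x\le c_0$. Then there are $\tilde\mu_x=\mu_x+O(a)$, $\tilde b_x=b_x+O(a^2)$ and a gate $g$, in which each type is a set of six characters, with this property. Every positive stable fixed-point with $T\le\lambda$ of*
$$p_x\mapsto p_x\big(G(T)+\kappa(T)(Wp)_x-\tilde\mu_x\big)+\tilde b_x,\qquad T=\sum_xp_x,\tag{9}$$
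*gives a stable fixed-point of $\mathcal M_g$ in which type $x$ has mass $p_x$.*

*Proof.* Call the characters $(x,j)$, for a type $x$ and $1\le j\le6$, *active*. Reserve one *blank* character, and call the remaining characters *idle*. There are at least $q/2$ idle characters. Define $g$ as follows.

1. If all inputs are idle, output $(x,j)$ on a designated set of $I_x$ input tuples. These sets are disjoint.
2. If exactly one input $(x,j)$ is active, output it, unless it is the first input and the others form one of $K_x$ designated idle tuples.
3. If exactly two inputs are active, first $(x,j)$ and then $(y,j')$, output $(x,j)$ when $j'\le3(1+W_{xy})$.

In all other cases the output is blank.

The gate never outputs an idle character, so each has mass $a$ after one noisy step. Suppose that this holds and that the six characters of each type have equal masses. Let $\beta_i$ be the probability that a $\mathrm{Binomial}(k-1,T)$ variable equals $i$, and put
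$$\kappa(T)=\frac\lambda2\binom k2(1-T)^{k-2},\qquad G_0(T)=\lambda k(1-T)^{k-1}+T\kappa(T)=\lambda k\Big(\beta_0+\frac{\beta_1}4\Big).$$
By (1), the type masses evolve as
$$p_x\mapsto p_x\big(G_0(T)+\kappa(T)(Wp)_x-\lambda a^{k-1}K_x\big)+6a+6\lambda a^kI_x .$$

We have $G_0(0)>1>G_0(1)$, and on $(0,1)$,
$$TG_0'(T)=-\lambda k\big(\tfrac34\beta_1+\tfrac12\beta_2\big)\in(-\tfrac32,0).$$
The root $T_*$ of $G_0=1$ satisfies $T_*=T_*G_0(T_*)<\lambda$. Indeed, $TG_0(T)/\lambda$ is the probability of exactly one active input plus half the probability of exactly two.

These statements also hold at the limiting value $\lambda=1-\varepsilon$. Fix $T_0$ slightly below the limiting root, so that $G_0(T_0)-1$ lies in $(0,\lambda(\varepsilon/2)^{k-1})$, away from both endpoints, for all large $q$. Put $G=G_0-G_0(T_0)+1$. The idle mass is at least $\varepsilon/2$. For small $c_0$ there are therefore enough idle tuples to choose $K_x$ and $I_x$ giving (9) to the stated accuracy.

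Given a fixed-point of (9), split each $p_x$ equally, give each idle character mass $a$, and give the blank the remainder. The remainder is nonnegative because $T\le\lambda=1-qa$. This is a fixed-point of $\mathcal M_g$.

For stability, use as coordinates the idle masses, the differences of masses within each type, and the type masses. The Jacobian is block triangular, and its idle block is zero. The six characters of type $x$ always have a common nonnegative multiplier and a common inflow. So the second block is diagonal, with entries $1-\tilde b_x/p_x\in[0,1)$. The third block is the Jacobian of (9). ∎

### B. Linear relays

At equilibrium, the mass of a type is a nonlinear function of $(Wp)_x$. A signed sum over several types can be made almost linear by Chebyshev interpolation.

**Lemma 6.** *For even $r\ge2$ there are real $\alpha_j,c_j$, $1\le j\le r$, with $1/r\le|\alpha_j|\le1$, $|c_j|\ge r^{-2}$ and $\sum_j|c_j|\le r$, such that*
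$$\phi(t)=\sum_j\frac{c_j}{1-\alpha_jt}$$
*satisfies $|\phi(t)-t|+|\phi'(t)-1|=O(r^24^{-r})$ for $|t|\le1/4$.*

*Proof.* Let $\alpha_j=\cos((2j-1)\pi/2r)$ be the roots of the Chebyshev polynomial $\mathsf T_r$. Let $c_j$ be the derivative at zero of the Lagrange polynomial $\mathsf T_r(z)/(\mathsf T_r'(\alpha_j)(z-\alpha_j))$. Since $r$ is even,
$$|c_j|=\frac{\sqrt{1-\alpha_j^2}}{r\alpha_j^2},\qquad \sum_j\alpha_j^{-2}=-\frac{\mathsf T_r''(0)}{\mathsf T_r(0)}=r^2 .$$
Both $|\alpha_j|$ and $\sqrt{1-\alpha_j^2}$ are at least $\sin(\pi/2r)\ge1/r$, which gives the stated bounds. The Taylor coefficient $\sum_jc_j\alpha_j^m$ of $\phi$ equals one for $m=1$ and zero for the other $m<r$. It always has modulus at most $r$. Summing the tail completes the proof. ∎

### C. The denoising gate

Write $\kappa_0=\kappa(T_0)$. Let $\gamma\le T_0/10$ be a small constant, to be fixed in Lemma 8. The constants in the estimates of Lemmas 7 and 8 do not depend on $\gamma$. Let $N$ be the largest power of $4$ such that, with $r=\log_2N$,
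$$r^2N^{3/2}\le\frac{\kappa_0\gamma^2}{9a}.\tag{10}$$
Set
$$\mu=\frac{\kappa_0\gamma r}{\sqrt N},\qquad \tau=\frac{\mu}{3r^3}.$$
Then (10) gives $a/\tau\le1/N$ and $a/\mu\le1/(Nr^3)$.

Let $H$ be the $N\times N$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. The matrix $U=H/\sqrt N$ is symmetric and orthogonal, and $U\mathbf 1=\mathbf 1$. Let $B$ be block diagonal with $N/2$ blocks $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$. The types are listed in Table II.

| Type $x$ | Mass $p_x$ | $\mu_x$ | $b_x$ |
|---|---|---|---|
| Reservoir $0$ | $p_0$ | $0$ | $6a$ |
| Storage $s$, $1\le s\le N$ | $\gamma v_s/N$ | $-3\tau$ | $2\tau\gamma/N$ |
| Relay $(i,j)$, $1\le i\le N$, $1\le j\le r$ | $\gamma w_{ij}/(rN)$ | $\mu/\lvert\alpha_j\rvert$ | $\gamma\mu\lvert c_j\rvert/(rN\lvert\alpha_j\rvert)$ |

*Table II. Types of the denoising gate. The second column defines the rescaled masses $v$ and $w$.*

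The nonzero interactions are
$$W_{(i,j),s}=\operatorname{sgn}(\alpha_j)H_{is},\qquad W_{s,(i,j)}=-\tfrac13\operatorname{sgn}(c_j)(BH)_{si}.$$
By (10) and Lemma 6, every $b_x\ge6a$. There are $o(q)$ types, and $\max_x|\mu_x|$ and $\sum_xb_x$ tend to zero. So Lemma 5 applies. With
$$t=Uv/r,\qquad d_i=\sum_j\operatorname{sgn}(c_j)w_{ij},$$
the interaction terms are
$$\kappa_0(Wp)_{(i,j)}=\operatorname{sgn}(\alpha_j)\,\mu t_i,\qquad \kappa_0(Wp)_s=-\tau r\,(BUd)_s .\tag{11}$$

### D. Fixed-points

For $\sigma\in\{\pm1\}^{N/2}$, let $v^\sigma$ have successive pairs $(2,1)$ or $(1,2)$ according to the entries of $\sigma$. Call $\sigma$ *flat* if $\|Uv^\sigma\|_\infty\le r/8$.

**Lemma 7.** *For every flat $\sigma$, the map (9) has a positive fixed-point with*
$$\|v-v^\sigma\|_2\le N^{-1/4},\qquad T=T_0+O(a),\qquad p_0\ge T_0/2,$$
*and*
$$w_{ij}=\frac{|c_j|}{1-\alpha_jt_i}\big(1+O(a/\mu)\big).\tag{12}$$

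*Proof.* Take as unknowns $y=v-v^\sigma$, with $\|y\|_2\le N^{-1/4}$, and $\nu\in[0,14a/T_0]$. Define $T=T_0+O(a)$ by $G(T)=1-\nu$. Flatness gives $\|t\|_\infty\le1/4$. The fixed-point equations are
$$p_x\big(\nu+\tilde\mu_x-\kappa(T)(Wp)_x\big)=\tilde b_x .\tag{13}$$

For a relay, the bracket equals $(\mu/|\alpha_j|)(1-\alpha_jt_i)+O(a)$. Thus (13) defines $w$ as a continuous function of $(y,\nu)$ satisfying (12). Since $4^{-r}=N^{-2}$, Lemma 6 gives $d_i=t_i+O(1/(Nr^2))$. Hence
$$\|rUd-v\|_2=r\|d-t\|_2=O(N^{-1/2}).$$

Write $\circ$ for the entrywise product. By (11) and $a/\tau\le1/N$, the storage equations take the form
$$2\cdot\mathbf 1+v\circ(3\cdot\mathbf 1-Bv)=e(y,\nu),\qquad \|e\|_2=O(N^{-1/2}),$$
with $e$ continuous. The left side equals $Ay-y\circ By$, where
$$A=-\operatorname{diag}(2/v^\sigma)-\operatorname{diag}(v^\sigma)B .$$
Each block of $A$ is $-\left(\begin{smallmatrix}3&4\\2&3\end{smallmatrix}\right)$ or its transpose, with eigenvalues $-3\pm2\sqrt2<0$.

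The storage and relay types have total mass at most $4\gamma$, so $p_0:=T-\sum_{x\ne0}p_x\ge T_0/2$. The reservoir equation is $\nu=\tilde b_0/p_0$. The continuous map
$$(y,\nu)\mapsto\big(A^{-1}(y\circ By+e),\ \tilde b_0/p_0\big)$$
has first component of norm $O(N^{-1/2})$ and second component in $[0,14a/T_0]$. It therefore maps the domain to itself, and Brouwer's theorem gives a solution of (13). ∎

### E. Stability

**Lemma 8.** *If $\gamma$ is a sufficiently small constant and $q$ is large, every fixed-point constructed in Lemma 7 is stable.*

*Proof.* Suppose that the Jacobian has an eigenvalue $1+\zeta$ with $|1+\zeta|\ge1$. Use dots for the components of an eigenvector and for linear functions of them. Let $\|\cdot\|$ be the root-mean-square norm on $\mathbb C^N$. For $0<\omega\le1$ we have
$$|\zeta+\omega|\ge\omega,\qquad\text{and hence}\qquad|\zeta+\omega|\ge(|\zeta|+\omega)/3 .\tag{14}$$
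With $\omega_x=\tilde b_x/p_x$, linearizing (9) gives
$$(\zeta+\omega_x)\dot p_x=p_x\Big[\kappa(T)(W\dot p)_x+\big(G'(T)+\kappa'(T)(Wp)_x\big)\dot T\Big].\tag{15}$$

*The total mass.* Put $\dot S=\sum_{x\ne0}\dot p_x$. The reservoir equation in (15) is
$$(\zeta+\nu-p_0G'(T))\,\dot T=(\zeta+\nu)\,\dot S .$$
The number $\nu-p_0G'(T)$ lies in a fixed compact subinterval of $(0,2)$. The coefficient on the left is therefore bounded away from zero. Since $\nu\le\tau$,
$$|\dot T|\le C(|\zeta|+\tau)|\dot S| .\tag{16}$$

For a relay, $\omega_{ij}=(\mu/|\alpha_j|)(1-\alpha_jt_i)(1+O(a/\mu))$ lies in $[\mu/2,1]$, and
$$\dot w_{ij}=\frac{w_{ij}}{\zeta+\omega_{ij}}\Big[(1+O(a))\operatorname{sgn}(\alpha_j)\,\mu\dot t_i+O(|\dot T|)\Big].\tag{17}$$
Summing, and using (12), (14), (16) and $\tau\le\mu$, we obtain
$$|\dot S|\le C\gamma\Big(\|\dot v\|+\frac{|\dot T|}{|\zeta|+\mu}\Big)\le C\gamma\big(\|\dot v\|+|\dot S|\big).$$
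For small $\gamma$ this gives $|\dot S|\le C\gamma\|\dot v\|$, and so
$$|\dot T|\le C\gamma(|\zeta|+\tau)\|\dot v\| .\tag{18}$$

*The relays.* By (14), replacing $1/(\zeta+\omega_{ij})$ by $1/\omega_{ij}$ changes it by at most $4|\zeta|/\mu^2$. Thus (17) gives
$$\dot d_i=\big(\phi'(t_i)+o(1)+O(r|\zeta|/\mu)\big)\dot t_i+O(r|\dot T|/\mu).$$
Now $\phi'(t_i)=1+o(1)$, $rU\dot t=\dot v$ and $\tau/\mu=1/(3r^3)$. With (18), it follows that
$$\tau\|rU\dot d-\dot v\|\le o(1)\,(|\zeta|+\tau)\|\dot v\| .\tag{19}$$

*The storage types.* Here $v_s=v_s^\sigma+o(1)$ and $\omega_s=\tau(2/v_s^\sigma+o(1))$. Equation (15) reads
$$(\zeta+\omega_s)\dot v_s=v_s\big[-(1+O(a))\,\tau r(BU\dot d)_s+O(|\dot T|)\big].$$
By (18) and (19),
$$\|(\zeta-\tau A)\dot v\|\le(C\gamma+o(1))(|\zeta|+\tau)\|\dot v\| .$$
Diagonalizing the blocks of $A$ and applying (14) bounds the left side below by $c(|\zeta|+\tau)\|\dot v\|$, with $c$ an absolute constant. All these estimates are uniform in $\sigma$ and $\zeta$.

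For small $\gamma$ and large $q$, we conclude that $\dot v=0$. Then (18) and (17) give $\dot T=0$ and $\dot w=0$, so also $\dot p_0=0$. This contradicts the choice of an eigenvector. ∎

### F. Proving Theorem 2

*Proof.* For uniformly random $\sigma$, each $(Uv^\sigma)_i-3/2$ is a sum of $N/2$ independent centered terms of modulus at most $N^{-1/2}$. By Hoeffding's inequality, $\sigma$ fails to be flat with probability at most $2N\exp(-(r/8-3/2)^2)=o(1)$.

A Hamming ball of radius $N/8$ contains at most a fraction $e^{-N/16}$ of $\{\pm1\}^{N/2}$. Greedy selection therefore gives at least $e^{N/16}/2$ flat vectors at pairwise distance at least $N/8$.

By Lemmas 5, 7 and 8, each gives a stable fixed-point of the same gate. Any two of these differ by at least $(1-o(1))\gamma/N$ on each of at least $N/4$ storage types. They are therefore $(\gamma/10)$-separated. Finally, (10) gives $N=\Theta(q^{2/3}/\log^{4/3}q)$. ∎

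## V. Denoising with a different gate in each layer

Changing the gate between layers allows more logical characters than any single gate has separated fixed-points.

**Theorem 3.** *For every $k\ge2$ and $0<\varepsilon<1-1/k$ there are $c,\delta>0$ such that, for all sufficiently large $q$,*
$$\log\ell_{\rm lay}\ge c\,q^{3/4}/\sqrt{\log q}.$$

### A. Refreshing gates

Choose constants $0<\gamma<1/(4k)$ and $\beta>1$ with $k\lambda(1-4k\gamma)^{k-1}\ge\beta$ for all large $q$. For a small constant $c_1>0$, put
$$n=\lfloor c_1\sqrt q\rfloor,\qquad L=\Big\lfloor\frac{c_1q^{1/4}}{\sqrt{\log q}}\Big\rfloor,\qquad N=nL,\qquad x_{\rm lo}=\frac\gamma N,\qquad x_{\rm hi}=\frac\gamma n .$$
There are $N$ *registers*, divided into $L$ groups of $n$. Register $i$ consists of two active characters $(i,+)$ and $(i,-)$. One inactive character is the blank.

A layer assigns each group one of three modes. Its gate outputs a character of that group in the situation given in Table III, and outputs the blank when none of these situations occurs.

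| Mode | The character is output when | Its mass $x$ becomes |
|---|---|---|
| Grow | it is the only active input | $\rho x+a$ |
| Shrink | it is the only active input and is the first input | $\rho x/k+a$ |
| Square | it is both the first and the second input | $\lambda x^2+a$ |

*Table III. Modes of a group. Here $T$ is the total active mass and $\rho=k\lambda(1-T)^{k-1}$.*

To store $\sigma\in\{\pm\}^N$, begin with mass $x_{\rm lo}$ on each $(i,\sigma_i)$ and the remaining mass on the blank. By Table III, all registers in a group always have the same mass $x$ on $(i,\sigma_i)$ and the same mass $y$ on $(i,-\sigma_i)$. These numbers do not depend on $\sigma$, so we may use them to choose the modes.

The groups are refreshed one at a time, in cyclic order. A group being refreshed grows until $x\ge x_{\rm hi}$, squares once, and then grows until $x\ge x_{\rm lo}$. Every other group is *resting*: it grows if $x<x_{\rm lo}$ and shrinks otherwise.

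### B. Proving Theorem 3

*Proof.* We show by induction on the layer that:

1. resting groups have $x_{\rm lo}/k\le x\le kx_{\rm lo}$;
2. the group being refreshed has $x\le kx_{\rm hi}$;
3. every group has $y\le x/2$.

These statements imply $T\le2(Nkx_{\rm lo}+nkx_{\rm hi})=4k\gamma$, and hence $\beta\le\rho\le k\lambda$. Also $a\le(1-\lambda)x_{\rm lo}$, because $x_{\rm lo}\ge1/q$.

A growth step from below $x_{\rm lo}$ or $x_{\rm hi}$ therefore ends at no more than $k$ times that level. A shrinking step from $x\ge x_{\rm lo}$ ends in $[x/k,x]$. Squaring leaves a mass that is at least $\lambda x_{\rm hi}^2$ and is $O(1/q)$, hence below $x_{\rm lo}$ for large $q$. This preserves statements 1 and 2. It also shows that a refresh takes $O(\log q)$ layers.

For statement 3, let $e=y/x$, and use primes for values after a step. Growing and shrinking give $e'\le e+a/x'$. Squaring gives $e'\le e^2+a/x'$.

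Sum $a/x'$ from one squaring of a group until just before its next. During the regrowth that follows the squaring, $x'$ increases geometrically from at least $\lambda x_{\rm hi}^2$. In each of the other $O(L\log q)$ layers, $x'\ge x_{\rm lo}/k$. The sum is therefore at most
$$C\Big(\frac a{x_{\rm hi}^2}+\frac{aL\log q}{x_{\rm lo}}\Big)\le C'(c_1^2+c_1^3)\le\frac14,$$
where $C,C'$ are independent of $c_1$, and $c_1$ is small. The same bound holds before the first squaring, where $e$ starts at zero. Since $(1/2)^2+1/4=1/2$, the ratio $e$ never exceeds $1/2$. This completes the induction.

Greedy selection gives at least $e^{N/8}$ vectors $\sigma$ at pairwise Hamming distance at least $N/4$. At any depth, two of them differ on at least $N/4-n\ge N/5$ resting registers. Each such register contributes $x-y\ge x_{\rm lo}/(2k)$ to the total variation distance. The resulting distributions are thus $(\gamma/10k)$-separated, and $N=\Theta(q^{3/4}/\sqrt{\log q})$. ∎

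## VI. Concluding Remarks

For fixed $k\ge2$, $0<\varepsilon<1-1/k$ and sufficiently small fixed $\delta>0$, Theorems 1–3 give
$$\log\ell_{\rm fix}=q^{2/3+o(1)},\qquad\log\ell_{\rm lay}=q^{3/4+o(1)}.$$
Alongside the regimes $\ell<q$ and $\ell=q$ of [6], there is thus a third in which the logical alphabet is far larger than the physical one. The exponents are the same for every fixed fan-in, and they do not change if the separation is weakened to any inverse power of $q$.

Several questions remain. We have not determined the logarithmic factors, or the dependence on a fan-in that grows with $q$. Both constructions use the exact noise strength. The layered construction also uses exactly prepared initial distributions, and we claim no stability for it. It would be interesting to know whether a periodic gate sequence can exceed the exponent $2/3$ with attracting orbits.

Finally, our results concern the denoising step of von Neumann's construction. Which operations on so large a logical alphabet can be performed by a single further noisy gate is open.
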